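# With Spare Arms, the Minimax Regret of Blocking Bandits Is $\widetilde\Theta(d^{1/3}T^{2/3}+\sqrt{dKT})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an adversarial blocking bandit, a player chooses among $K$ arms and may not use an arm twice within $d$ consecutive rounds. Cesa-Bianchi, Honda, Kuroki, Miyauchi, and Zierahn (2026) showed that the regret against $d$-periodic policies grows as $T^{2/3}$, and left its dependence on $K$ and $d$ open. We determine this dependence, up to logarithmic factors, whenever $K\ge(1+c)d$ for a constant $c>0$. For all $T\ge dK$, the minimax regret is $\widetilde\Theta(d^{1/3}T^{2/3}+\sqrt{dKT})$, and a polynomial-time algorithm attains it. The previous upper bound was $\mathcal O((dK)^{1/3}T^{2/3})$. We also improve the leading term for every other $K>d$: at $K=d+1$ it drops from $dT^{2/3}$ to $\sqrt d\,T^{2/3}$. The algorithm explores with a Gibbs sampler on bipartite matchings, whose trajectories obey the blocking constraint. Our main technical result bounds how often this sampler revisits an edge, with no assumption on its mixing time. A new regularizer converts that bound into a regret guarantee.

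**Keywords:** Regret minimization, blocking bandits, bipartite matchings, negative association.

## 1. Introduction

Many sequential decision problems involve resources that need time to recover after use. Blocking bandits (Basu et al., 2019) model this by withdrawing each played arm for some number of rounds. Cesa-Bianchi et al. (2026) studied adversarial losses with a common blocking time $d$. They showed that the best dynamic policy is hard to compute and impossible to compete with, and proposed the best $d$-periodic policy as the benchmark.

Write $\rho=K/(K-d)$, so that $\rho\le2$ when $K\ge2d$. Their main result is an upper bound of order $(\rho dK)^{1/3}T^{2/3}$, together with lower bounds of order $d^{1/3}T^{2/3}$ (up to a logarithm) and $\sqrt{dKT}$. The coefficients of $T^{2/3}$ differ by a factor of at least $K^{1/3}$, and the authors asked for the right dependence on $K$ and $d$. To our knowledge, these bounds have not been improved.

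We prove that for all $1<d<K$ there is an efficient algorithm with regret
$$\widetilde{\mathcal O}\Big(\rho^{1/6}d^{1/3}T^{2/3}+\rho^{1/4}\sqrt{dKT}\Big).$$
For bounded $\rho$, this is the sum of the two known lower bounds. For all $K$ and $d$, it reduces the coefficient of $T^{2/3}$ by a factor $K^{1/3}\rho^{1/6}$, up to logarithms. The table shows the two extreme regimes, with logarithms omitted.

| Regime | Previous upper bound | This paper | Known lower bound |
|---|---|---|---|
| $K\ge2d$ | $(dK)^{1/3}T^{2/3}$ | $d^{1/3}T^{2/3}+\sqrt{dKT}$ | $d^{1/3}T^{2/3}+\sqrt{dKT}$ |
| $K=d+1$ | $d\,T^{2/3}$ | $d^{1/2}T^{2/3}+d^{5/4}\sqrt T$ | $d^{1/3}T^{2/3}+d\sqrt T$ |

Further related work, and the origin of the tools we borrow, are discussed in Appendix A.

**Technical challenges.** Following Cesa-Bianchi et al. (2026), we regard a periodic policy as a matching of the $d$ slots of a period to arms. Their algorithm holds a matching for a batch and then pays order $d$ or more to change it, which reveals only $d$ new edges. To reach the lower bound, we must observe many matchings for the price of one change.

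We do so by redrawing the arm of each slot in turn among the available arms. This is a Gibbs sampler for a distribution over matchings, and we tune it so that every arm is idle with probability at least $\varepsilon$. Suppose the learner hesitates between $m$ arms in some slot, and $\varepsilon$ is slightly above $1/m$. By negative association, several of these arms are almost always available, so the slot keeps changing its arm. Moreover, an arm that leaves a slot must pass all the other slots before it can return. Thus $m$ periods of sampling cause few repetitions, and the idleness costs only $\varepsilon dm=\widetilde{\mathcal O}(d)$.

The resulting variance bound is weaker than the one needed by the entropic regularizer. We therefore design a regularizer whose curvature adapts to $m$, and whose range is still polylogarithmic per slot. Finally, when $K-d$ is small, changing a matching takes many periods. We randomize these transitions so that a change between two matchings costs $\mathcal O(d)$, however long it lasts.

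## 2. Problem Setting

Fix $1<d<K$ and a known horizon $T\ge2$. An oblivious adversary chooses losses $\ell_t(i)\in[0,1]$. In round $t$ the player must select an arm $I_t\in[K]$ that differs from its previous $d-1$ selections, and it observes only $\ell_t(I_t)$.

Rounds are grouped into *periods* of length $d$, and the position $s(t)\in[d]$ of round $t$ in its period is its *slot*. A *matching* is an injective map $V:[d]\to[K]$. The feasible $d$-periodic policies are exactly the matchings, so the regret is
$$R_T=\mathbb E\left[\sum_{t=1}^T\ell_t(I_t)\right]-\min_V\sum_{t=1}^T\ell_t\big(V(s(t))\big).$$

An *edge* is a pair $e=(s,i)$ of a slot and an arm. We identify a matching with its set of edges and with its incidence matrix. The convex hull $\mathcal P$ of the matchings consists of the nonnegative $d\times K$ matrices with row sums $1$ and column sums at most $1$. Throughout,
$$g=K-d,\qquad \rho=K/g,\qquad D=d\sqrt\rho .$$

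For a positive matrix $x$ with row sums $1$, define the *breadth* of the edge $e=(s,i)$ by
$$k_e(x)=\sum_j\min\{1,\;x_{s,j}/x_e\}.$$
This is a soft count of the arms that compete with $i$ for slot $s$. It lies between $1$ and the number of arms, and $x_ek_e(x)\le1$.

## 3. Exploration by Gibbs Sweeps

In this section the set of arms is an arbitrary finite set, because we later add dummy arms to $[K]$. Let $y$ be a positive matrix, with one row per slot and one column per arm, whose rows sum to $1$. Assume that
$$u_i:=1-\sum_sy_{s,i}\ge\varepsilon>0\qquad\text{for every arm }i .$$
Then $y$ is in the relative interior of the matching polytope. Hence the maximum-entropy distribution $\mu$ on matchings with mean $y$ has the form $\mu(M)\propto\prod_sw_{s,M(s)}$, with positive weights (Singh and Vishnoi, 2014, Lemma 2.3). Call an arm *idle* in $M$ if $M$ does not use it. Under $\mu$, arm $i$ is idle with probability $u_i$.

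Given $M$ and a slot $s$, let $A$ be the set of *available* arms, consisting of $M(s)$ and the idle arms. To *update* slot $s$ is to replace $M(s)$ by $i\in A$ with probability $w_{s,i}/w_s(A)$, where $w_s(A)=\sum_{j\in A}w_{s,j}$. This resamples $M(s)$ from its conditional law, so it preserves $\mu$. A *sweep* updates the slots $1,\dots,d$ in order. A sweep never moves an arm to an earlier slot, because the arm is unavailable until its own slot is updated.

We rely on one known fact about such distributions.

**Fact 1** *Suppose a random injective map from a set of slots to the arms has probability proportional to a product of positive edge weights. Then the indicators $\zeta_j$ of the unused arms are negatively associated. In particular, $\mathbb E\prod_jf_j(\zeta_j)\le\prod_j\mathbb Ef_j(\zeta_j)$ for nonnegative functions $f_j$ that are all nondecreasing or all nonincreasing.*

Indeed, the generating polynomial of the set of used arms is homogeneous and has the half-plane property (Choe et al., 2004, Theorem 10.2). That set is therefore strongly Rayleigh, and hence negatively associated (Borcea et al., 2009, Theorem 4.9). Negative association passes to the complement. Fact 1 gives pairwise negative correlation, as well as the usual Chernoff bounds for nonnegative combinations of the $\zeta_j$.

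We first show that an update is unlikely to favor any single edge of large breadth.

**Lemma 2** *Let $e=(s,i)$ and $k=k_e(y)$. Draw $M\sim\mu$, and let $A$ be the set of arms available to $s$. With probability at least $1-\exp(-\varepsilon k/8)$,*
$$\frac{w_e}{w_s(A)}\le\frac{2}{u_ik}.$$

**Proof** Let $\nu$ be the distribution on matchings of the slots other than $s$ that is defined by the same weights. Under $\nu$, let $A$ be the set of unused arms, and put $q_j=\nu(j\in A)$. Rescaling row $s$ of $w$, we may assume $\mathbb E_\nu w_s(A)=\sum_jw_{s,j}q_j=1$. The law of $A$ under $\mu$ then has density $w_s(A)$ with respect to its law under $\nu$, and $y_{s,j}=w_{s,j}q_j$. By negative correlation,
$$u_j=\sum_{l\ne j}w_{s,l}\,\nu(j,l\in A)\le q_j\sum_lw_{s,l}q_l=q_j .$$
Thus $q_j\ge\varepsilon$ for all $j$, and $w_e\le y_e/u_i$.

Set $a_j=\min\{y_{s,j},y_e\}/q_j$. Then $a_j\le w_{s,j}$, $a_j\le y_e/\varepsilon$, and $\mathbb E_\nu\sum_{j\in A}a_j=y_ek$. The Chernoff bound gives
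$$\nu\big(w_s(A)<y_ek/2\big)\le\nu\Big(\sum_{j\in A}a_j<y_ek/2\Big)\le\exp(-\varepsilon k/8).$$
On the event $w_s(A)<y_ek/2$ the density is less than $1$, so the same bound holds under $\mu$. Outside this event, $w_e/w_s(A)\le2/(u_ik)$. ■

The next theorem is the core of our analysis. It says that $m$ sweeps spread their visits almost evenly over the edges of breadth at least $m$.

**Theorem 3** *Let $m$ be an integer with $\varepsilon m\ge8$. Draw $M_0\sim\mu$, and obtain $M_1,\dots,M_m$ by successive sweeps. Let $C_e$ be the number of $r\in\{0,\dots,m\}$ with $e\in M_r$. If every edge in a set $U$ has $k_e(y)\ge m$, then*
$$\sum_{e\in U}\mathbb E\,C_e^2\le38\,dm+4m^2|U|\exp(-\varepsilon m/8).$$

**Proof** Let $Z_{s,i}$ count the sweeps in which arm $i$ is idle just before the update of slot $s$. Put $Z_i=Z_{1,i}$, so that $Z_i\le m$ and $\mathbb EZ_i=mu_i$. We claim that
$$Z_{s,i}\le Z_i+1\qquad\text{for all }s. \tag{1}$$
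Suppose $i$ is idle just before an update of slot $s$. Either it stays idle, or it is taken by $s$ and can be released only by a later update of $s$. In both cases, the next update before which $i$ is idle, if there is one, is an update of slot $s+1$ modulo $d$. The updates before which $i$ is idle therefore run through the slots in cyclic order, which proves (1).

Fix $e=(s,i)\in U$. Let $X_r=\mathbb I\{e\in M_r\}$, $\gamma_i=2/(u_im)\le1/4$, and $\beta=\exp(-\varepsilon m/8)$. For $r\ge1$, let $\mathcal F_r$ be the history just before slot $s$ is updated in sweep $r$. This history determines $X_0,\dots,X_{r-1}$, and the update determines $X_r$. Let $Y_r$ indicate that $i$ is idle at this moment, and let $F_r$ indicate that the inequality of Lemma 2 fails. The current matching has law $\mu$, so $\mathbb EF_r\le\beta$. Arm $i$ is available only if $X_{r-1}+Y_r=1$, and so
$$\mathbb E[X_r\mid\mathcal F_r]\le\gamma_i(X_{r-1}+Y_r)+F_r .$$
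We have $C_e^2=C_e+2\sum_{r=1}^mX_r\sum_{r'<r}X_{r'}$. Each inner sum is $\mathcal F_r$-measurable and at most $\min\{C_e,m\}$. Using (1),
$$\mathbb EC_e^2\le\mathbb EC_e+2\gamma_i\,\mathbb E\big[C_e(C_e+Z_i+1)\big]+2m^2\beta .$$
Since $2\gamma_i\le1/2$, rearranging gives
$$\mathbb EC_e^2\le3\,\mathbb EC_e+4\gamma_i\,\mathbb E[C_eZ_i]+4m^2\beta . \tag{2}$$

The total $C_i=\sum_sC_{s,i}$ is at most $m+1$ and has mean $(m+1)(1-u_i)$. Bounding either $C_i$ or $Z_i$ by its largest possible value,
$$\mathbb E[C_iZ_i]\le m(m+1)\min\{u_i,1-u_i\}\le2m(m+1)\,u_i(1-u_i).$$
Now sum (2) over $U$ and use $\sum_i(1-u_i)=d$. The first two terms contribute at most $3d(m+1)+16d(m+1)\le38dm$. ■

## 4. From Matchings to Feasible Schedules

A *stage* is a pair of consecutive periods, and we partition time into stages. A *draft* is a map $P:[d]\to[K]\cup\{*\}$ that uses no arm twice. Slots mapped to $*$ are *holes*, and $H(P)$ is their number. We identify $P$ with its $d\times K$ incidence matrix, in which holes are zero rows. Our algorithm assigns a draft to each stage, and plans to follow it in both periods.

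A step $P\to P'$ between drafts is *admissible* if two conditions hold.

1. No arm occupies an earlier slot in $P'$ than it does in $P$.
2. The slots $s$ with $P'(s)\notin\{P(s),*\}$ are covered by at most $g$ *chains*. A chain is a sequence of slots $s_1<\dots<s_l$ with $P'(s_{j+1})=P(s_j)$ for all $j<l$.

A single slot is a chain, and $P\to P$ is always admissible.

**Lemma 4 (Filling holes)** *Suppose the drafts of consecutive stages form admissible steps, and each draft is known at the start of the preceding stage. Then the player can play every planned arm, and some arm in every hole, while respecting the blocking constraint.*

**Proof** By condition 1, planned plays of the same arm are at least $d$ rounds apart. At a hole in round $t$, play any arm that was not played in the interval $(t-d,t)$ and is not planned in $(t,t+d)$. This rule respects the constraint, so it suffices to show that such an arm exists.

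If $t\le d$, each of the other $d-1$ slots excludes at most one arm. For $t>d$, consider an arm $i$ that is planned at $t'\in(t,t+d)$ and was not played in $(t-d,t)$. It was not planned at $t'-d$. Hence $t'$ lies in the first period of a stage, and its slot lies on one of the chains of the step $P\to P'$ into that stage.

Suppose the slot of $t'$ has a predecessor on this chain, occurring in round $t''<t'$ of the same period. Then $i$ was played in round $t''-d<t$, which forces $t''\le t$. So $t'$ is the first round of its chain after $t$.

The interval $(t,t+d)$ meets the first period of at most one stage, so there are at most $g$ such arms $i$. In total, at most $d-1+g=K-1$ arms are excluded. ■

We use two kinds of admissible sequences. The first joins arbitrary drafts, and is constructed in Appendix B.1. Let $n_0=\lceil d/g\rceil\le\rho$.

**Lemma 5 (Bridges)** *For any drafts $P,P'$, there is a random sequence of admissible steps $P=P_0\to P_1\to\dots\to P_{n_0+1}=P'$ such that*
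$$\mathbb EP_j\le(1-\lambda_j)P+\lambda_jP'\ \text{ entrywise},\qquad \sum_j\mathbb EH(P_j)\le3d+(n_0+2)\big(H(P)+H(P')\big).$$
*The numbers $\lambda_j\in[0,1]$ depend only on $j$ and $n_0$.*

The second kind carries out a sweep that involves dummy arms. A matching into $[K]$ and some dummy arms becomes a draft when every dummy arm is replaced by $*$.

**Lemma 6 (Slowed sweeps)** *Let $M'$ arise from $M$ by a sweep over the $K$ real arms and $h$ dummy arms, and let $P,P'$ be the drafts of $M,M'$. For every integer $n\ge1+h/g$, there is a random sequence of admissible steps $P=P_0\to\dots\to P_n=P'$ with $P_j\subseteq P\cup P'$ and $\mathbb EP_j=(1-j/n)P+(j/n)P'$.*

**Proof** Consider the slots where $M$ and $M'$ differ, and link $s$ to $s'$ if $M'(s')=M(s)$. Arms move only to later slots, so the links split these slots into disjoint increasing sequences. The first slot of each sequence receives an arm that is idle in $M$. There are therefore at most $g+h\le ng$ sequences.

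Number the sequences, and draw $\omega$ uniformly from $\{0,\dots,n-1\}$. Switch the slots of sequence $l$ from $M$ to $M'$ at step $1+((l+\omega)\bmod n)$. Different sequences involve disjoint sets of arms, so every intermediate map is injective. Each step switches at most $g$ sequences, which are chains, and moves arms only to later slots. Each slot switches at a uniformly random step, which gives the expectation. ■

## 5. Upper Bound via a Breadth-Adaptive Regularizer

Let $\mathcal X=\{x\in\mathcal P:x_e\ge1/(KT)\text{ for all }e\}$ and $\mathcal G=\{2^{-j}:j=0,\dots,\lceil\log_2(KT)\rceil\}$. Our regularizer is
$$\Psi(x)=-\sum_{s\in[d]}\sum_{a\in\mathcal G}\ln\Phi_{s,a}(x),\qquad \Phi_{s,a}(x)=\sum_{j\in[K]}\frac{x_{s,j}}{x_{s,j}+a}.$$
On $\mathcal X$ we have $1/2\le\Phi_{s,a}\le K$, so $\Psi$ varies by at most $\Gamma=d|\mathcal G|\ln(2K)$. Given nonnegative matrices $\hat c_1,\hat c_2,\dots$ and a learning rate $\eta>0$, define
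$$x_b=\arg\min_{x\in\mathcal X}\Big\{\eta\sum_{b'<b}\langle\hat c_{b'},x\rangle+\Psi(x)\Big\},\qquad Q_b=\sum_ex_{b,e}^2\,k_e(x_b)\,\hat c_{b,e}^2 . \tag{3}$$
The entropic regularizer would give the weight $x_{b,e}$ in $Q_b$. Ours gives the smaller weight $x_{b,e}^2k_e(x_b)$, which is the one Theorem 3 controls.

**Lemma 7** *The minimizers in (3) are unique. For every $x\in\mathcal X$ and every $N$,*
$$\sum_{b=1}^N\langle\hat c_b,x_b-x\rangle\le\frac\Gamma\eta+16\eta\sum_{b=1}^NQ_b .$$
*Moreover, $\|x_{b+1}-x_b\|_1\le32\eta\sqrt{dQ_b}$.*

**Proof** For $x,z\in\mathcal X$, let $\mathrm{Br}(z,x)=\Psi(z)-\Psi(x)-\langle\nabla\Psi(x),z-x\rangle$. Applying $-\ln r\ge1-r$ to $r=\Phi_{s,a}(z)/\Phi_{s,a}(x)$,
$$\begin{aligned}\mathrm{Br}(z,x)&\ge\sum_{s,a}\frac{\Phi_{s,a}(x)-\Phi_{s,a}(z)+\langle\nabla\Phi_{s,a}(x),z-x\rangle}{\Phi_{s,a}(x)}\\&=\sum_{s,a}\frac1{\Phi_{s,a}(x)}\sum_j\frac{a\,(z_{s,j}-x_{s,j})^2}{(x_{s,j}+a)^2(z_{s,j}+a)} .\end{aligned}$$
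In particular, $\Psi$ is strictly convex. For each edge $e=(s,i)$ with $z_e<x_e$, keep only the term whose $a$ lies in $(x_e/2,x_e]$. For this $a$ we have $\Phi_{s,a}(x)\le2k_e(x)$ and $a/(x_e+a)^3\ge1/(8x_e^2)$. Hence
$$\mathrm{Br}(z,x)\ge\frac{v^2}{16},\qquad\text{where}\quad v=\Bigg(\sum_e\frac{(x_e-z_e)_+^2}{x_e^2k_e(x)}\Bigg)^{1/2}.$$

Take $(z,x)=(x_{b+1},x_b)$. First-order optimality of $x_b$ and minimality of $x_{b+1}$ give $\mathrm{Br}(x_{b+1},x_b)\le\eta\langle\hat c_b,x_b-x_{b+1}\rangle$. Since $\hat c_b\ge0$, Cauchy–Schwarz gives $\langle\hat c_b,x_b-x_{b+1}\rangle\le v\sqrt{Q_b}$. Therefore
$$v\le16\eta\sqrt{Q_b},\qquad\langle\hat c_b,x_b-x_{b+1}\rangle\le16\eta Q_b .$$
The regret bound follows on adding the be-the-leader inequality $\sum_b\langle\hat c_b,x_{b+1}-x\rangle\le\Gamma/\eta$. Finally, the entries of $x_b$ and $x_{b+1}$ have the same sum, and $\sum_ex_{b,e}^2k_e(x_b)\le d$. So $\|x_{b+1}-x_b\|_1=2\sum_e(x_{b,e}-x_{b+1,e})_+\le2v\sqrt d$. ■

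**Levels and runs.** Let $L=16\ln K$. Let $\kappa$ and $B$ be the least powers of two satisfying
$$\kappa\ge2L\sqrt\rho,\qquad B\ge\max\big\{5LK,\ (T/D)^{1/3}\big\}.$$
The *levels* are $0$ and the powers of two in $[\kappa,K]$. At $x\in\mathcal X$, an edge $e$ has level $0$ if $k_e(x)<\kappa$. Otherwise it has the level $m$ with $m\le k_e(x)<2m$. Give each positive level probability $p_m=1/\kappa$. There are at most $\log_2K$ of them, so level $0$ receives the remaining probability $p_0\ge1/2$.

A *run of level $m$ at $x$* is a random sequence of drafts. At level $0$, it is a single random matching with mean $x$, and we set $\varepsilon_0=0$. At a level $m>0$, set $\varepsilon_m=L/m\le1/(2\sqrt\rho)$, add $h=\lceil2\varepsilon_md\rceil$ dummy arms, and define
$$y_{s,i}=(1-\varepsilon_m)x_{s,i}\ \text{ for real }i,\qquad y_{s,i}=\varepsilon_m/h\ \text{ for dummy }i .$$
Every arm has $u_i\ge\varepsilon_m$, so Section 3 applies. Generate $M_0,\dots,M_m$ as in Theorem 3. Apply Lemma 6 to each sweep, with $n$ the least power of two that is at least $1+h/g$. The run is the concatenation of the $m$ resulting sequences $P_1,\dots,P_n$. Since $n\le4+4\varepsilon_m\rho$ and $m,\rho\le K$,
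$$n\le6\sqrt\rho,\qquad mn\le4K+4L\rho\le B. \tag{4}$$

At every level, the length of the run is a power of two dividing $B$, and its steps are admissible. Each of its drafts has mean $(1-\varepsilon_m)x$, and hence $\varepsilon_md$ holes in expectation.

**The algorithm.** Extend the losses by zero beyond round $T$, and group the stages into $N=\lceil T/(2dB)\rceil$ *blocks* of $B$ stages. For a stage $\tau$, let $c_\tau(s,i)$ be the average loss of arm $i$ over the two rounds of that stage with slot $s$. The player observes $c_\tau(e)$ whenever $e$ belongs to the draft $P_\tau$ of the stage. If a run of level $m$ at $x_b$ is played on a set $W$ of stages, we use the estimate
$$\hat c_{b,e}=\frac{\mathbb I\{e\text{ has level }m\text{ at }x_b\}}{p_m(1-\varepsilon_m)\,x_{b,e}\,|W|}\sum_{\tau\in W}\mathbb I\{e\in P_\tau\}\,c_\tau(e). \tag{5}$$
Set $\bar Q=1400\,\kappa d\log_2K$ and $\eta=\sqrt{\Gamma/(N\bar Q)}$.

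---

**Algorithm 1** Regularized leader with Gibbs sweeps

**Input:** $K$, $d$, $T$. The iterates $x_b$ are given by (3).

1. Set $\xi_0=1$, and draw independent fair bits $\xi_1,\dots,\xi_N$. Block $b$ is *active* if $\chi_b:=\xi_b(1-\xi_{b-1})=1$. For inactive blocks, set $\hat c_b=0$.
2. Independently for each block $b$, draw a level $m_b\sim p$. Split the block into intervals of the length of a level-$m_b$ run, and pick one of them, $W_b$, uniformly.
3. Draw a matching $V$ with mean $x_1$.
4. For each active block $b$, in order:
   - Generate a run of level $m_b$ at $x_b$.
   - In the $n_0+2$ stages before $W_b$, play a bridge from $V$ to the first draft of the run.
   - Play the run on $W_b$, compute $\hat c_b$ by (5), and redraw $V$ with mean $x_{b+1}$.
   - In the $n_0+2$ stages after $W_b$, play a bridge from the last draft of the run to $V$.
5. In all other stages, use the current $V$ as the draft. Fill holes as in Lemma 4.

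---

Block $1$ is inactive, active blocks are never adjacent, and $n_0+2\le3\rho\le B/2$. The bridges therefore fit and do not overlap. A bridge begins by repeating the previous draft, so every draft is known one stage ahead. By Lemma 4, the algorithm respects the blocking constraint.

**Lemma 8** *Let $\bar c_b$ be the average of $c_\tau$ over block $b$. Condition on all the bits and on the randomness belonging to earlier blocks. Then $\mathbb E\hat c_b=\chi_b\bar c_b$ and $\mathbb EQ_b\le\bar Q$. The run and the two bridges of block $b$ contain at most $10d\log_2K$ holes in expectation.*

**Proof** Assume that block $b$ is active, and write $x=x_b$. Given the level $m$, each stage of the block lies in $W_b$ with probability $|W_b|/B$. Given $W_b$ as well, each draft of the run has mean $(1-\varepsilon_m)x$. Hence (5) is unbiased.

Level $0$ contributes at most $p_0^{-1}\sum_ex_e\kappa\le2\kappa d$ to $\mathbb EQ_b$. For $m>0$, let $U$ be the set of edges of level $m$. They satisfy $k_e(y)\ge k_e(x)\ge m$. We have $|U|\le dK$, $m\le K$, and $\exp(-\varepsilon_mm/8)=K^{-2}$, so Theorem 3 gives
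$$\sum_{e\in U}\mathbb EC_e^2\le42dm .$$
An edge can appear during the $r$-th slowed sweep only if it belongs to $M_{r-1}$ or $M_r$. It therefore appears in at most $2nC_e$ drafts of the run, and $x_e\hat c_{b,e}\le4\kappa C_e/m$. So level $m$ contributes at most
$$\frac1\kappa\cdot2m\cdot\frac{16\kappa^2}{m^2}\cdot42dm=1344\,\kappa d .$$
Summing over the levels gives $\mathbb EQ_b\le\bar Q$.

By Lemma 5, the expected number of holes at level $0$ is at most $6d$. At a level $m>0$, by Lemma 5 and (4), it is at most
$$6d+\varepsilon_md\,(mn+6\rho)\le6d+6Ld\sqrt\rho+3d\sqrt\rho\le6d+4\kappa d .$$
Averaging over the level gives at most $6d+4d\log_2K$. ■

We can now prove the main result.

**Theorem 9** *For all $1<d<K$ and $T\ge2$, Algorithm 1 satisfies*
$$R_T=\mathcal O\Big(\big(D^{1/3}T^{2/3}+\sqrt{DKT}\big)\ln^{5/2}T\Big),\qquad D=d\sqrt{\frac K{K-d}},$$
*with a universal implied constant. In particular, $R_T=\widetilde{\mathcal O}\big(d^{1/3}T^{2/3}+\sqrt{dKT}\big)$ if $K\ge2d$.*

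**Proof** If $K>T$, then $R_T\le T\le\sqrt{DKT}$. So assume $K\le T$. It suffices to show that
$$R_T=\mathcal O\Big(\sqrt{DBT}\,\ln^2T+\frac TB\ln K\Big), \tag{6}$$
because $(T/D)^{1/3}\le B\le10LK+2(T/D)^{1/3}$. If $T<2dB$, then (6) follows from $R_T\le T$. Assume from now on that $T\ge2dB$, so that $N\le T/(dB)$.

Let $V^\star$ be the best matching. Let $x^\star\in\mathcal X$ have entries $(1-1/T)V^\star_e+1/(KT)$. In stage $\tau$ the player loses at most $2\langle P_\tau,c_\tau\rangle+2H(P_\tau)$. The comparator loses $2\langle V^\star,c_\tau\rangle\ge2\langle x^\star,c_\tau\rangle-2d/T$. By Lemma 8,
$$\frac{R_T}2\le\sum_{\tau=1}^{NB}\mathbb E\langle P_\tau-x^\star,c_\tau\rangle+10Nd\log_2K+1. \tag{7}$$

Put $x_0=x_1$ and $\Delta_b=\|x_{b+1}-x_b\|_1$. Condition on the bits, levels and windows, which fix the role of every stage. A stage $\tau$ in block $b$ uses the current $V$, or the run of block $b$, or a bridge of one of the blocks $b-1,b,b+1$. In the last case, a bridge of block $b+1$ can only be the one preceding its run. By Lemma 5, the conditional mean of $P_\tau$ is thus entrywise at most a convex combination of the conditional means of $x_{b-1},x_b,x_{b+1}$. Since $0\le c_\tau\le1$,
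$$\mathbb E\langle P_\tau,c_\tau\rangle\le\mathbb E\big[\langle x_b,c_\tau\rangle+\Delta_{b-1}+\Delta_b\big]. \tag{8}$$

The iterate $x_b$ may depend on $\xi_{b-1}$, so it need not be independent of $\chi_b$. However, for $b\ge2$ the iterate $x_{b-1}$ is determined by $\xi_0,\dots,\xi_{b-2}$ and by the levels, windows and runs of the blocks up to $b-2$. It is therefore independent of $\chi_b$, which has mean $1/4$. This gives
$$\mathbb E\langle x_{b-1}-x^\star,\bar c_b\rangle=4\,\mathbb E\big[\chi_b\langle x_{b-1}-x^\star,\bar c_b\rangle\big].$$
Replacing $x_{b-1}$ by $x_b$ on both sides and using unbiasedness,
$$\mathbb E\langle x_b-x^\star,\bar c_b\rangle\le4\,\mathbb E\langle x_b-x^\star,\hat c_b\rangle+5\,\mathbb E\Delta_{b-1}. \tag{9}$$
For $b=1$, the left side is at most $d$, and $\hat c_1=0$.

Lemmas 7 and 8 give $\mathbb E\Delta_b\le32\eta\sqrt{d\bar Q}\le32\eta\bar Q$. They also give $\sum_b\mathbb E\langle x_b-x^\star,\hat c_b\rangle\le\Gamma/\eta+16\eta N\bar Q$. Combining these with (7)–(9) and the choice of $\eta$,
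$$R_T=\mathcal O\Big(B\sqrt{N\Gamma\bar Q}+dB+Nd\ln K\Big).$$
Finally, $\Gamma=\mathcal O(d\ln^2T)$, $\bar Q=\mathcal O(D\ln^2T)$, $N\le T/(dB)$, and $dB\le\sqrt{DBT}$. This proves (6). ■

## 6. Discussion: Optimality and Efficiency

**The minimax rate.** For $1<d<K$ and $T\ge dK$, Cesa-Bianchi et al. (2026, Corollaries 7 and 9) show that every strategy has worst-case regret $\Omega(d^{1/3}T^{2/3}/\ln T)$ and $\Omega(\sqrt{dKT})$. They state the first bound without the logarithm. We keep it because the switching-cost bound of Dekel et al. (2014), on which their reduction rests, contains it. If $K\ge(1+c)d$, then $\rho\le1+1/c$, and Theorem 9 matches the sum of these two bounds.

**Corollary 10** *Fix $c>0$. For all $d\ge2$, $K\ge(1+c)d$ and $T\ge dK$, the minimax regret of $(K,d)$-blocking bandits against $d$-periodic policies is*
$$\widetilde\Theta\big(d^{1/3}T^{2/3}+\sqrt{dKT}\big).$$

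The two terms are equal at $T=dK^3$. Up to that horizon, the rate is that of semi-bandits over matchings with free changes between periods. Beyond it, the rate is that of $d/2$ two-armed bandits with switching costs and horizon $T/d$, and it no longer depends on $K$.

**Running time.** Computing $x_b$ is a convex program over a polytope with $\mathcal O(dK)$ constraints. As is customary, we treat it as a polynomial-time primitive. A matching with a given mean is obtained from a Birkhoff–von Neumann decomposition, and the constructions of Section 4 are elementary. The remaining step is sampling from a maximum-entropy distribution, which we treat in Appendix B.2.

**Proposition 11** *A run can be generated within total variation distance $\delta$ in time polynomial in $K$, $T$ and $1/\delta$. With $\delta=T^{-2}$, this increases the regret of Algorithm 1 by at most $1$.*

## 7. Conclusion

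When a constant fraction of the arms is spare, we have determined the minimax regret in all three parameters, up to logarithmic factors that we have not tried to optimize.

We do not settle the range $K-d=o(d)$. There, our two terms exceed the lower bounds by factors $\rho^{1/6}$ and $\rho^{1/4}$. At $K=d+1$, the coefficient of $T^{2/3}$ now lies between $d^{1/3}$ and $d^{1/2}$, up to logarithms. The gap in our analysis comes from Lemma 6: only $K-d$ chains can advance at once, while all the holes stay open. Closing the holes of the waiting chains at low cost would be a natural way to remove it.

## Appendix A. Additional Related Work

Bishop et al. (2020) allow adversarial blocking times and bound an approximate regret under a variation budget. Tan (2026) studies blocking in stochastic convex bandits, and Hosseini et al. (2026) study linear bandits with sliding-window constraints. Both concern a fixed objective rather than adversarial losses. For $K$-armed bandits with switching costs, Gan (2026) determines the minimax rate, including its logarithmic factor. Dong and Tan (2024) treat switching costs in combinatorial bandits. Charging for every changed edge would be too expensive here, since our runs may change far more edges than they create holes.

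Several of our tools come from earlier work.

- **Reduction to matchings.** The identification of periodic policies with matchings, and the insertion of transitions between them, are from Cesa-Bianchi et al. (2026). Batching follows Arora et al. (2012). Regularization over the convex hull with importance-weighted estimates follows Audibert et al. (2014).
- **Random timing.** Spacing out updates through a pattern in independent bits is an idea of Dekel, Hazan, and Koren (2014). Uniformly shifted switching times are also used by Gan (2026).
- **Sampling.** The Gibbs sampler is due to Geman and Geman (1984). Maximum-entropy rounding of fractional matchings appears in Asadpour and Saberi (2010). Kahn and Kayll (1997) showed that slack in the marginals bounds the weights of such distributions, and Lemma 2 is in the same spirit.
- **Regularization.** Bilodeau et al. (2020) build regularizers from concave transforms of the entropy. Ours applies a logarithm to a soft count at each scale. We are not aware of an earlier use of this regularizer.

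## Appendix B. Omitted Proofs

### B.1. Proof of Lemma 5

Write $n=n_0$. If $P(s)$ is an arm that $P'$ also uses, let $s^+$ be the slot with $P'(s^+)=P(s)$. The partial map $s\mapsto s^+$ is injective, so it splits the slots into paths and cycles, possibly of length one. List the slots as $s_1,\dots,s_d$, one component after another, following the map within each component.

Draw $\omega$ uniformly from $\{0,\dots,n-1\}$, and set $\theta(s_l)=1+((l+\omega)\bmod n)$. Let $\sigma(s)=\min\{\theta(s),\theta(s^+)\}$ if $s^+$ exists, and $\sigma(s)=\theta(s)$ otherwise. For $j=0,\dots,n+1$, define
$$P_j(s)=\begin{cases}P(s),&j<\sigma(s),\\ *,&\sigma(s)\le j\le\theta(s),\\ P'(s),&j>\theta(s).\end{cases}$$
Then $P_0=P$ and $P_{n+1}=P'$.

*Admissibility.* An arm $P(s)=P'(s^+)$ occupies its old position only for $j<\theta(s^+)$, and its new position only for $j>\theta(s^+)$. So each $P_j$ is a draft, and no arm changes slot between consecutive drafts. In the step $P_j\to P_{j+1}$, only slots with $\theta(s)=j$ receive a new arm. There are at most $\lceil d/n\rceil\le g$ of them, and each is a chain.

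*Expectation.* Each $\theta(s)$ is uniform on $[n]$. The entrywise bound therefore holds with $\lambda_j=\mathbb P(\theta(s)<j)$.

*Holes.* Holes inherited from $P$ or $P'$ number at most $(n+2)(H(P)+H(P'))$. The middle case of the definition creates $d+\sum_s(\theta(s)-\sigma(s))$ more.

If $s^+$ directly follows $s$ in the list, then $\theta(s)-\sigma(s)$ equals $n-1$ with probability $1/n$ and is zero otherwise. These slots contribute at most $d$ in expectation. Any other slot with a successor is the last slot of a cycle. Since $\theta$ increases by at most one along each step of the list, $\theta(s)-\sigma(s)$ is then less than the length of that cycle. These slots contribute at most $d$ in total. The expected number of created holes is thus at most $3d$. ■

### B.2. Proof of Proposition 11

Only positive levels need attention. We use two known results.

1. Jerrum et al. (2004) give a fully polynomial randomized approximation scheme for the permanent of a nonnegative matrix. They also sample weighted perfect matchings in polynomial time, up to a prescribed total variation error. Adding rows of ones reduces our rectangular case to the square case.
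2. Given such an approximate counting oracle, Singh and Vishnoi (2014, Theorem 2.8) solve the dual of the maximum-entropy program to additive error $\delta'$. The time is polynomial in the number of edges, in $1/\delta'$, and in the inverse distance from $y$ to the relative boundary of the polytope. The dual error equals $\mathrm{KL}(\mu\,\|\,\tilde\mu)$, where $\tilde\mu$ is the distribution defined by the computed weights.

In our runs there are at most $2K$ arms. All entries of $y$ and all $u_i$ are at least $1/\mathrm{poly}(K,T)$, and hence so is the distance to the boundary. By Pinsker's inequality, for any $\alpha>0$ we can find weights with $\mathrm{TV}(\mu,\tilde\mu)\le\alpha$, except with probability $\alpha$. We can then sample $M_0$ within distance $\alpha$ of $\tilde\mu$. Both steps take time $\mathrm{poly}(K,T,1/\alpha)$.

Perform the sweeps with the computed weights, and couple them with the ideal sweeps one update at a time. The initial states can be made to differ with probability at most $2\alpha$. Averaged over a state drawn from $\mu$, the conditional laws of one slot under $\mu$ and $\tilde\mu$ differ by at most $2\alpha$ in total variation. The ideal chain has law $\mu$ before each of its $dm$ updates. The total failure probability is therefore at most $(2dm+3)\alpha$, and we take $\alpha=\delta/(2dK+3)$.

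There are at most $T$ runs, and the player's total loss lies in $[0,T]$. So $\delta=T^{-2}$ changes the expected regret by at most $1$. ■
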